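# Completing Every Parenthesis Prefix Forces Mode Collapse in an Attention-Only Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

One attention head can complete every prefix of a balanced parentheses word of length $2N$, at any depth, by steering it toward a memorized word. We study how much of the language a model can generate while keeping this guarantee. Our models have one softmax attention layer, a linear readout and no MLP, with unrestricted dimension and precision. For one head whose failure probability $\varepsilon$ tends to zero, the least possible loss of entropy is

$$(3+o(1))\,(\pi^2\mu^2N)^{1/3},\qquad \mu=\min\{\log\log(1/\varepsilon),\tfrac13\log N\}.$$

Every such head concentrates on a stretched-exponentially small fraction of the language. The bound is attained by a head whose stack size follows a radial Kepler orbit. For a fixed number $H$ of heads and $\varepsilon=1/3$, the loss is at least $N^{1/(2H+1)-o(1)}$, and this exponent is sharp for odd $H$. Consequently, for large $N$, all these models predict uniformly random balanced words worse than a fair coin does.

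## 1 Introduction

A generator of nested structures should produce valid outputs, and it should produce many of them. The paper *Depth Extrapolation of Decoders Trained on Nested Structures*, cited below as [DE], shows that validity is cheap. Its Theorem 4.1 builds a head from one balanced word of length $2N$. The head completes every valid prefix with probability at least $1-2Ne^{-N}$. Started from the first parenthesis, however, it reproduces its training word, out of roughly $4^N$ valid words. We ask: *how many different words can an attention layer generate if it must also complete every prefix?*

Earlier work does not determine this quantity. Yao et al. (2021) and Hayakawa and Sato (2024) generate Dyck languages using several layers and MLPs. Kleinberg and Mullainathan (2024) and Kalavasis et al. (2025) study a conflict between validity and breadth that arises when the language is unknown. Here the language is known, and the conflict comes from the architecture. Meyer et al. (2026) bound the number of reachable outputs using finite precision, which we do not assume.

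The closest techniques concern Boolean functions computed by one layer (Kozachinskiy et al., 2026; Hsu, 2026; Rajaraman et al., 2026; Viswanathan et al., 2026). From that work we borrow the representation of a head as a ratio of affine functions, the use of sensitivity, and partial fractions for combining heads. Its lower bounds rule out computing a function. Parenthesis completion is solvable by one head, so we need to constrain the output distribution of every solution.

Section 2 treats the uniform heads used in the construction of [DE]. Section 3 gives the sharp answer for an arbitrary head, and Section 4 treats several heads. The table shows the least shortfall of the output entropy from $2N\log2$, where $\varphi$ is the golden ratio.

| Model | Must be valid from | Least entropy deficit |
|---|---|---|
| Uniform head of [DE] | every prefix, $\varepsilon\to0$ | $(1+o(1))\,2N\log(2/\varphi)$ |
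| One head | every prefix, $\varepsilon=2Ne^{-N}$ | $(1+o(1))(3\pi^2N\log^2N)^{1/3}$ |
| $H$ heads, $H$ fixed | every prefix, $\varepsilon=1/3$ | $\ge N^{1/(2H+1)-o(1)}$, sharp for odd $H$ |
| One head | the prompt '(' only | $O(\log^7N)$ |

## 2 Uniform attention generates Fibonacci many words. Can other heads do better?

### 2.1 Task and metrics

Put $n=2N$, and encode '(' as $+1$ and ')' as $-1$. The stack size after $r$ tokens is $h_r=x_1+\dots+x_r$. The set $\mathcal D$ of Dyck words consists of those $x\in\{\pm1\}^n$ with all $h_r\ge0$ and $h_n=0$. The depth of a word is $\max_rh_r$. Logarithms are natural, and $\log|\mathcal D|=n\log2-O(\log n)$.

Let $z_r$ be half the difference of a decoder's two logits, so that

$$\mathbb P[x_{r+1}=\pm1\mid x_1,\dots,x_r]=\frac{e^{\pm z_r}}{2\cosh z_r}.$$

The decoder is **$\varepsilon$-reliable** if, from every nonempty prefix of a word of $\mathcal D$, sampling up to length $n$ gives a word of $\mathcal D$ with probability at least $1-\varepsilon$.

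Let $P$ be the output law from the prompt '(', and let $\mathrm{Ent}(P)$ be its Shannon entropy. The **deficit** is $n\log2-\mathrm{Ent}(P)$. The uniform law on $\mathcal D$ has deficit $O(\log n)$.

A **standard head** is the model of [DE]. Its input $\mathbf X$ is the sum of token embeddings $\mathbf E$ and positional embeddings $\mathbf B$. With causal mask $\mathbf M$, its logits are

$$\mathtt{softmax}(\mathbf X\mathbf Q\mathbf K^\top\mathbf X^\top+\mathbf M)\,\mathbf X\mathbf V\mathbf E^\top .$$

### 2.2 The best uniform head stays at depth three

**Theorem 2.1.** *Let $\varepsilon=\varepsilon_N\to0$. Every $\varepsilon$-reliable standard head with $\mathbf Q=0$ satisfies $\mathrm{Ent}(P)\le(1+o(1))\,n\log\varphi$. Such a head of dimension one attains this bound by sampling almost uniformly from the words of depth at most three.*

The closed-form model can thus be improved from one word to exponentially many, but it still misses a constant fraction of the entropy. Non-uniform attention does much better. Proofs of the numbered results are in the Appendix.

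## 3 Completion and diversity in a self-attention head

### 3.1 Notations and problem setting

Our lower bounds apply to any **$H$-head layer**, meaning a decoder of the form

$$z_r=\sum_{j=1}^H\frac{\sum_{i\le r}\alpha^j_{r,i}v^j_{r,i}}{\sum_{i\le r}\alpha^j_{r,i}},\tag{1}$$

where $\alpha^j_{r,i}>0$ and $v^j_{r,i}\in\mathbb R$ are arbitrary functions of $(x_r,x_i)$. This covers standard heads, arbitrary positional encodings, untied linear readouts and residual connections. It excludes an MLP or a normalization after attention. Once $x_r$ is fixed, each head is a ratio $a/b$ of affine functions of the other tokens, with $b>0$ on the whole cube.

A decoder is **$\lambda$-collapsed** if some $A\subseteq\mathcal D$ satisfies

$$|A|\le e^{-\lambda}|\mathcal D|,\qquad P(\mathcal D\setminus A)\le e^{-\lambda}.$$

Let $\mathcal L$ be the average of $-\log P(x)$ over $x\in\mathcal D$. This is the next-token loss on uniformly random Dyck words. An $\varepsilon$-reliable, $\lambda$-collapsed decoder has

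$$\text{deficit}\ge(1-\varepsilon-e^{-\lambda})\lambda-\log2,\qquad \mathcal L\ge\log|\mathcal D|+\lambda-2.\tag{2}$$

The first inequality follows by conditioning on membership in $A$. The second is the log-sum inequality applied to $A$ and $\mathcal D\setminus A$.

### 3.2 Reliable heads collapse, a Kepler orbit attains the bound

**Theorem 3.1.** *Let $\varepsilon=\varepsilon_N\to0$, and put*

$$L=\log(1/\varepsilon),\qquad\mu=\min\{\log L,\tfrac13\log N\},\qquad\Lambda=3(\pi^2\mu^2N)^{1/3}.$$

- ***Collapse.*** *Every $\varepsilon$-reliable one-head layer is $(1-o(1))\Lambda$-collapsed and has deficit at least $(1-o(1))\Lambda$.*
- ***Construction.*** *Some $\varepsilon$-reliable standard head of dimension $n+1$ has deficit at most $(1+o(1))\Lambda$.*

**Scaling.** At the reliability proved in [DE], we have $\Lambda=(3\pi^2N\log^2N)^{1/3}$. Reducing $\varepsilon$ below $\exp(-N^{1/3})$ has no further cost to first order.

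**Mechanism.** A stack of size $f$ can empty within $f$ steps, after which the head must open a parenthesis. Its logit must therefore be sensitive to roughly the last $f$ tokens. A sensitive ratio of affine functions is rarely near zero, and keeping it there costs $\mu$ nats per $f$ tokens. A higher stack lowers this cost, but building it requires biased tokens. A stack profile $f$ thus costs

$$\int_0^n\Big(\frac{f'(t)^2}{2}+\frac{\mu}{f(t)}\Big)\,dt.\tag{3}$$

This is the action of a particle under Newtonian gravity. Its minimum over paths from $0$ to $0$ is $\Lambda$.

**Training loss.** A head with $\mathbf V=0$ is a fair coin and has $\mathcal L=(n-1)\log2$. By (2), every reliable head is worse by at least $(1-o(1))\Lambda$. For large $N$, no training procedure that starts at $\mathbf V=0$ and never increases $\mathcal L$ can reach a reliable head.

## 4 Generation of Dyck words with several heads

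Adding heads can weaken the collapse, but no fixed number removes it.

**Theorem 4.1.** *Fix $H\ge1$ and let $N$ be large.*

- ***Collapse.*** *Every $\frac13$-reliable $H$-head layer is $\lambda$-collapsed and has deficit at least $\lambda/2$, where $\lambda=c_HN^{1/(2H+1)}/\log N$ and $c_H>0$.*
- ***Construction.*** *If $H$ is odd, some $N^{-\log N}$-reliable $H$-head layer has deficit $O(N^{1/(2H+1)}\log^4N)$. It uses additive positional embeddings, a residual connection and an untied linear readout.*

By (2), the comparison with a fair coin holds for every fixed $H$. The polynomial deficit is caused by the demand to complete *every* prefix, as the next result shows.

**Proposition 4.2.** *Some standard head has $P(\mathcal D)\ge1-N^{-\omega(1)}$ and deficit $O(\log^7N)$.*

## 5 Discussion

We determined, to first order in the deficit, how diverse the head of [DE] can become without losing its completion guarantee. The restriction to attention-only layers matters. A uniform head can expose the pair $(r,h_r)$, from which a sufficiently large MLP can approximate the conditional probabilities of the uniform law on $\mathcal D$. Our results are also asymptotic, so they do not explain the experiments of [DE] on length-32 words.

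Three questions remain. First, what is the exponent for even $H$? Second, can a head of bounded dimension attain Theorem 3.1? Finally, how large must an MLP be to bring the deficit down to $O(\log N)$?

# Appendix

Throughout, $n$ is large, $\Gamma=\log n$, and $\delta\in(0,1/20)$ is fixed. Constants may depend on $\delta$ and $H$, except in $O(\delta)$ and $O(\sqrt\delta)$. They never depend on the layer.

Reliability implies that, after every balanced word of length $0<r<n$,

$$z_r\ge L':=\tfrac12\log\frac{1-\varepsilon}{\varepsilon}.\tag{4}$$

## A.1 Uniform attention

*Proof of Theorem 2.1.* With $\mathbf Q=0$ we have $z_r=c_r-vh_r/r$ for constants $c_r$ and $v$. At $r=n-2$, reliability requires $z_r\ge L'$ at stack size $0$ and $z_r\le-L'$ at stack size $2$. Hence $v/r\ge L'$ for all $r\le n-2$. At each such time, at most one stack size of the right parity has $|z_r|<L'$. Call it *free*. Call a step *regular* if it starts from the free size or follows the sign of $z_r$.

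Regular paths from a given state occupy at most two sizes, $h$ and $h+2$, at any time. Indeed, if the lower size can step down, the upper one must step down. In one step, the two path counts $(a,b)$ become $(a,b)$, $(a+b,0)$, $(a,a+b)$ or $(a+b,b)$. Thus $\varphi\max(a,b)+\min(a,b)$ grows by a factor of at most $\varphi$, and there are at most $\varphi^{k+1}$ regular paths of length $k$.

A step is irregular with conditional probability at most $\varepsilon$. With probability at least $1-\sqrt\varepsilon$, there are therefore at most $\sqrt\varepsilon\,n$ irregular steps. Choosing their positions and the last token shows that at most $\varphi^ne^{o(n)}$ words have this property. The entropy bound follows.

For the construction take $\mathbf E=[1,-1]^\top$ and $\mathbf V=-v$. The positional embeddings can then realize any sequence $c_r$. For $r\le n-3$ set

$$z_r=\theta_r-(v/r)(h_r-s_r),$$

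where $s_r=1$ for odd $r$ and $s_r=2$ for even $r$. Choose $\theta_r$ to match the transition from size $s_r$ under the uniform law on words of depth at most three. For $r\ge n-2$ set $z_r=-(v/r)(h_r-\frac12)$.

As $v\to\infty$, the failure probability from every prefix tends to zero, and $P$ tends to that uniform law. Its support has size $\Theta(\varphi^n)$, because the path on four vertices has largest eigenvalue $\varphi$. ∎

## A.2 From large logits to collapse

Define the **energy** of a word by $\mathcal E(x)=\sum_{r=1}^{n-1}\min(z_r^2,1)$. The energy of a time interval is the corresponding partial sum.

**Lemma A.1.** *If at most $2^ne^{-\lambda}$ words of $\mathcal D$ have energy at most $24\lambda$, then the decoder is $(\lambda-O(\Gamma))$-collapsed.*

*Proof.* Since $\cosh z\ge1+z^2/2$,

$$\sum_\pm\sqrt{\frac12\cdot\frac{e^{\pm z}}{2\cosh z}}=\sqrt{\frac{1+\operatorname{sech}z}{2}}\le e^{-\min(z^2,1)/12}.$$

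Summing out tokens from last to first gives $\sum_x\sqrt{2^{-n}P(x)}\,e^{\mathcal E(x)/12}\le1$.

Let $A$ contain the Dyck words with $\mathcal E(x)\le24\lambda$ or $P(x)\ge2^{-n}e^\lambda$. Then $|A|\le2^{n+1}e^{-\lambda}$. Every other Dyck word satisfies $P(x)\le e^{-3\lambda/2}\sqrt{2^{-n}P(x)}\,e^{\mathcal E(x)/12}$. Hence $P(\mathcal D\setminus A)\le e^{-3\lambda/2}$. ∎

## A.3 The lower bound for one head

We first extend (4) to fractional tokens.

**Lemma A.2.** *Let $h\ge0$ be an integer, let $h+k$ be odd, and let $u\in[-1,1]^k$. Suppose the heights $h+u_1+\dots+u_i$ are nonnegative, are at least $1$ when $h+i$ is odd, and end at $1$. Then $u$ is a convex combination of vectors in $\{\pm1\}^k$ whose heights are nonnegative and end at $1$.*

*Proof.* Put $w_i=\sum_{j\le i}(1+u_j)/2$ and draw $\omega$ uniformly from $[0,1)$. Take the word with $\lfloor w_i+\omega\rfloor$ up-steps among its first $i$ steps. Its mean is $u$. Its $i$-th height rounds the fractional height up or down to an integer with the parity of $h+i$. This preserves the stated bounds and the endpoint. ∎

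The next lemma is the main estimate.

**Lemma A.3.** *Consider a one-head layer as in Theorem 3.1. Let $t\ge1$, $\ell\ge n^{2/3}$ and $t+\ell<n$. Fix $x_1,\dots,x_t$ with nonnegative stack sizes and $h_t\le(1-4\delta)\ell$. Draw the next $\ell$ tokens independently, with means in $[-\frac12,\frac12]$. If $\mathcal W$ is the energy of $(t,t+\ell]$, then*

$$\mathbb E\big[\mathbf 1\{h_r\ge0\text{ for all }r\le t+\ell\}\,e^{-\mathcal W/\sqrt\mu}\big]=O(\mu^4e^{-\mu}).$$

*Proof.* Put $M=\lceil\mu^2\rceil$, $m=\lfloor\delta\ell/(2M)\rfloor$ and $\theta=m^{-1/2}$. The *test times* are the $Mm$ even times among the last $2Mm$ times of the window.

Fix a test time $r$. Split the tokens strictly between $t$ and $r$ as $(y,w)$, where $w$ has length $m$. Then $y$ has length $k\ge(1-\delta)\ell-m$. When $x_r=-1$, write $z_r=a(y,w)/b(y,w)$, and extend $a,b$ affinely to the solid cube.

Let $\bar a(y),\bar b(y)$ be their values at $w=\mathbb Ew$, and put $\bar z=\bar a/\bar b$. Positivity of $b$ gives $|b(u,w)-b(u,0)|\le\|w\|_\infty b(u,0)$. Therefore

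$$b(u,w)\le4\bar b(u),\qquad b(u,-\tfrac12\mathbf 1)\ge\bar b(u)/3.\tag{5}$$

Let $\sigma$ be the $\ell_1$ norm of the coefficients of $w$ in $a$. Call $y$, and the test, **calm** if $|\bar z(y)|\le\theta$ and $\sigma\le\bar b(y)$.

**Step 1: a test that is not calm often costs energy.** If $y$ is not calm, then

$$\mathbb E_wa^2\ge\bar a^2+\tfrac34\sigma^2/m\ge\tfrac34\theta^2\bar b^2 .$$

Expanding the fourth moment of an affine function gives $\mathbb E_wa^4=O((\mathbb E_wa^2)^2)$. Combine the Paley–Zygmund inequality with (5) and $\mathbb P[x_r=-1]\ge\frac14$. For an absolute constant $c_0>0$,

$$\mathbb P[z_r^2\ge\theta^2/50\mid y]\ge c_0.\tag{6}$$

**Step 2: calm paths are sensitive.** Let $\psi$ be $\bar z$ clipped to $[-\theta,2\theta]$. Let $y^i$ be $y$ with coordinate $i$ flipped, and put $S(y)=\sum_i(\psi(y^i)-\psi(y))^+$. We claim that every calm $y$ with nonnegative stack sizes satisfies

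$$S(y)\ge\min\{\sqrt m/2,\ \delta L/10\}.\tag{7}$$

Let $I=\{i:\bar z(y^i)>2\theta\}$. Each $i\in I$ contributes at least $\theta$ to $S$, so we may assume $|I|\le m/2$.

Consider vectors $s=(1,\dots,1,s_*,-1,\dots,-1)$ with $s_*\in[-1,1]$. Set $u_i=y_i$ on $I$, and $u_i=\delta y_i+(1-\delta)s_i$ elsewhere. As $s$ moves continuously from $-\mathbf 1$ to $\mathbf 1$, the final height $h_t+\sum_iu_i$ moves from at most $-\delta\ell+O(m)$ to at least $(1-3\delta)\ell-O(m)$. Since $m=o(\ell)$, we can choose $s$ to make it $1+m/2$.

Before the switching index, the heights of $u$ dominate those of $y$. From that index on, they are at least $1+m/2-|I|\ge1$. So Lemma A.2 applies to $(u,-\frac12\mathbf 1)$. Each word in the resulting convex combination becomes balanced when $x_r=-1$ is appended. By (4), it satisfies $a\ge(L/3)b$. Averaging and using (5) gives

$$a(u,-\tfrac12\mathbf 1)\ge(L/9)\,\bar b(u).$$

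The point $u$ is a convex combination of $y$, with weight $\delta$, and a point of the solid cube. Hence $\bar b(u)\ge\delta\bar b(y)\ge\delta\sigma$. Replacing $-\frac12\mathbf 1$ by $\mathbb Ew$ changes $a$ by at most $\sigma$, so

$$\bar z(u)\ge L/9-1/\delta.\tag{8}$$

Write $u=y+\sum_{i\notin I}p_i(y^i-y)$ with $p_i\in[0,1]$, and put $d_i=\bar b(y^i)-\bar b(y)$. Positivity of $\bar b$ at the point that uses only the terms with $d_i\le0$ gives $\sum p_id_i^+\le\bar b(u)$. For $i\notin I$, the number $(\bar z(y^i)-\bar z(y))^+$ is a term of $S(y)$ and is at most $3\theta$. Since $\bar a$ and $\bar b$ are affine,

$$\bar a(u)-\bar z(y)\bar b(u)=\sum_{i\notin I}p_i\big(\bar z(y^i)-\bar z(y)\big)\bar b(y^i)\le S(y)\bar b(y)+3\theta\,\bar b(u).$$

Dividing by $\bar b(u)$ gives $\bar z(u)\le S(y)/\delta+4\theta$. Together with (8), this proves (7).

**Step 3: sensitive paths are rare.** For any $\zeta$, the function $F=\mathbf 1\{\bar z>\zeta\}$ is the indicator of a halfspace, so it is monotone or antitone in each coordinate. Hence $\mathbb P[F(y^i)\ne F(y)]=O(|\mathrm{Cov}(F,y_i)|)$. By the Bessel and Cauchy–Schwarz inequalities, these probabilities sum to $O(\sqrt\ell)$.

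Integrating over $\zeta\in[-\theta,2\theta]$ gives $\mathbb ES=O(\theta\sqrt\ell)=O(\mu)$. By (7) and Markov's inequality, $y$ is calm with nonnegative stack sizes with probability

$$O(\mu^2n^{-1/3}+\mu/L)=O(\mu^2e^{-\mu}).$$

**Step 4: combining the tests.** Divide the test times into $m$ progressions, each with $M$ terms and gap $2m$. Along one progression, (6) shows that each test is calm or has $z_r^2\ge\theta^2/50$ with conditional probability at least $c_0$. By Azuma's inequality this happens at least $c_0M/2$ times, except with probability $e^{-\Omega(M)}$.

Call a progression *poor* if fewer than $c_0M/2$ of its tests have $z_r^2\ge\theta^2/50$. By Step 3, the path is nonnegative and a given progression is poor with probability $O(\mu^4e^{-\mu})$. By Markov's inequality, the same bound holds for the event that the path is nonnegative and at least half the progressions are poor.

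Every other nonnegative path has $\mathcal W\ge c_0M/200$. Such paths contribute at most $e^{-\Omega(\mu^{3/2})}$ to the expectation. ∎

The minimum of the Kepler action is classical (Gordon, 1977). We need the following form.

**Lemma A.4.** *If $f>0$ is Lipschitz and $f(0)=f(n)=f_0$, then (3) is at least $\Lambda-4\sqrt{2\mu f_0}$.*

*Proof.* Let $Y=\max f$. The integrand is at least $|f'|\sqrt{2\mu(1/f-1/Y)}+\mu/Y$. The path crosses $[f_0,Y]$ twice, and $\int_0^Y\sqrt{1/y-1/Y}\,dy=\frac\pi2\sqrt Y$. So (3) is at least

$$\pi\sqrt{2\mu Y}+\mu n/Y-4\sqrt{2\mu f_0}.$$

Split the first term into two equal parts. By the arithmetic–geometric mean inequality, these parts and $\mu n/Y$ sum to at least $\Lambda$. ∎

*Proof of Theorem 3.1, collapse.* Put $R=(\mu n^2)^{1/3}$, so that $5R^2/n<\Lambda<6R^2/n$. Divide $[0,n]$ into $T=\lceil20/\delta^2\rceil$ nearly equal intervals with integer endpoints. Classify Dyck words by their stack sizes at these endpoints. There are at most $(n+1)^T$ classes. We count the words of energy at most $24\Lambda$ in one class.

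Let $g$ interpolate the prescribed sizes linearly. Let $\Pi$ be the product law whose token means are the slopes of $g$. A sign of mean $\nu$ has relative entropy at least $\nu^2/2$ from a fair sign. Thus every word in the class has

$$\Pi(x)\ge2^{-n}\exp\Big(\tfrac12\int g'^2\Big).\tag{9}$$

If $\frac12\int g'^2\ge\Lambda$, the class has at most $2^ne^{-\Lambda}$ words. Otherwise all slopes are $o(1)$. Put $f=g+\delta R$. By Hoeffding's inequality within each interval, the words of the class that exceed $f$ somewhere have $\Pi$-mass at most

$$n\exp\big(-\delta^2R^2/(2\lceil n/T\rceil)\big)\le e^{-\Lambda}.$$

By (9), there are at most $2^ne^{-\Lambda}$ of them.

For the remaining words, set $t_0=1$ and $t_{j+1}=t_j+\lceil f(t_j)/(1-4\delta)\rceil$, as long as $t_{j+1}<n$. These windows have length at least $n^{2/3}$. On each of them $f$ varies by a factor $1+o(1)$, so there are at least $(1-5\delta)\int dt/f-O(1)$ windows.

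Apply Lemma A.3 to the windows successively. The remaining words of energy at most $24\Lambda$ have $\Pi$-mass at most

$$\exp\Big(\frac{24\Lambda}{\sqrt\mu}+O(\mu)-(1-6\delta)\int\frac{\mu}{f}\Big).$$

By (9) and Lemma A.4, their number is at most $2^ne^{-(1-O(\sqrt\delta))\Lambda}$. Sum over the classes, apply Lemma A.1, and let $\delta\to0$. The deficit bound follows from (2). ∎

## A.4 The construction for one head

**Lemma A.5.** *On words beginning with '(', a standard head of dimension $n+1$ realizes any logits $z_r=c_r-\sum_{i\le r}\beta_{r,i}x_i$ with all $\beta_{r,i}>0$.*

*Proof.* Choose $v$ large. Put $\alpha_{r,i}=\beta_{r,i}/v$ for $i\ge2$, and give the remaining attention mass to position $1$. In the basis $\mathbf e_0,\dots,\mathbf e_n$, embed the tokens as $\pm\mathbf e_0$ and position $i$ as $\mathbf e_i+b_i\mathbf e_0$. Take

$$\mathbf Q\mathbf K^\top=\sum_{i\le r}\log\alpha_{r,i}\,\mathbf e_r\mathbf e_i^\top,\qquad\mathbf V=-v\,\mathbf e_0\mathbf e_0^\top.$$

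Then $z_r=-v\sum_i\alpha_{r,i}(x_i+b_i)$. Since $x_1=1$ and $\alpha_{r,r}>0$, we can choose $b_1,b_2,\dots$ successively to match the constant terms. ∎

*Proof of Theorem 3.1, construction.*

**The orbit.** Put $Y=(2\mu n^2/\pi^2)^{1/3}$, and define $G$ on $[0,n]$ by

$$t=\frac{n}{2\pi}(\xi-\sin\xi),\qquad G(t)=\frac Y2(1-\cos\xi),\qquad0\le\xi\le2\pi.$$

Direct calculation gives $G'^2=2\mu(1/G-1/Y)$ and $\int\mu/G=2\mu n/Y$. The action of $G$ is therefore $3\mu n/Y=\Lambda$. Also $G(t)=\Theta(\mu^{1/3}\min(t,n-t)^{2/3})$.

**The blocks.** Put

$$t_0=2\lceil n^{1/4}\rceil,\qquad \ell_j=2\lfloor(1-\delta)G(t_j)/2\rfloor,\qquad t_{j+1}=t_j+\ell_j.$$

Stop at the first $t_J\ge n-t_0$. On $[t_0,t_J]$ we have $G'=o(1)$ and $n^{1/6}\le G(t)\le n^{-1/13}(n-t)$. In particular $\ell_{j+1}/\ell_j=1+o(1)$. Let $g_j$ be an even integer within $1$ of $G(t_j)$. Set

$$m_j=\big\lceil\max\{\ell_j/(L\mu)^2,\ \Gamma^{1.1}\}\big\rceil=o(\ell_j),\qquad q=\lceil\Gamma^{3/4}\rceil.$$

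Call block $j$ *exact* if the second term in the maximum is larger. In that case $L\ge n^{1/13}$, so $\mu=\Omega(\Gamma)$.

The last $m_j+2q$ steps of an exact block form its *landing*. All other steps of a block form its *cruise*, which ends at time $t'_j$. Let $g(r)$ move linearly from $g_j$ to $g_{j+1}$ during the cruise and stay constant during the landing. Write $\nu_r=g(r+1)-g(r)=o(1)$ and $e_r=h_r-g(r)$.

**The logits.** Let $K=L+n$. For $r<t_0$ use $z_r=-K(h_r-g_0)$. For $r\ge t_J$ use $z_r=-K(2h_r-1)$. For $t_j\le r<t_{j+1}$ use

$$z_r=\operatorname{artanh}\nu_r-k_re_r-u_j,\qquad u_j=\frac{5L}{\delta g_j}\,e_{t_j}.$$

During the cruise, $k_r=(1+\delta)/\tau_r$, where $\tau_r=m_j+t'_j-r$. During a landing, $k_r=\Gamma^{-1/3}$ for $m_j$ steps and then $k_r=K$ for $2q$ steps. Lemma A.5 realizes these logits. The delayed term $u_j$ enforces validity, while $k_re_r$ keeps the next delayed term small.

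**Reliability.** A completion can first become invalid only by closing at $h_r=0$ or opening at $h_r=n-r$. From time $t_J$ on, each such error has probability at most $\varepsilon^2/n$.

The equality $h_r=n-r$ cannot occur before $t_0$. If it occurs in block $j$, then $e_r>0$ and $e_{t_j}\ge n-t_j-3g_j\ge n^{1/14}g_j$. So $z_r\le-Ln^{1/14}$, and the error probability is again at most $\varepsilon^2/n$.

Put $W=\lfloor n^{1/7}\rfloor$. If $h_r\le W$ in block $j$, then $e_r<0$ and $e_{t_j}\le W+\ell_j-g_j\le-\delta g_j/2$. Hence $z_r\ge2L$, and closing has probability at most $\varepsilon^4$. The same holds when $h_r\le W$ before $t_0$.

An underflow before $t_J$ ends a run of $k$ steps, all taken from sizes at most $W$, of which more than half close. The run starts either at the end of the prompt or at size $W$. In the latter case $k>W$. For a given start and length, its probability is at most $(2\varepsilon^2)^k$. These bounds sum to at most $5\varepsilon^2$, so the total failure probability is at most $6\varepsilon^2\le\varepsilon$.

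**Staying on course.** Now sample from '('. Say that the path is *on course* as long as the following conditions hold:

- $e_{t_0}=0$;
- $|e_r|\le\delta\tau_r$ throughout each cruise, endpoints included;
- $e_r=0$ at the end of each exact block.

The first condition fails with probability at most $ne^{-2K}$. On course, $|e_{t_j}|=o(\ell_j)$ and $|u_j|=O(1/L)$. Moreover $u_j=0$ if $j=0$ or the previous block is exact.

During an on-course cruise, the mean value theorem gives

$$\mathbb E[e_{r+1}-e_r\mid x_1,\dots,x_r]=-\chi(k_re_r+u_j),\qquad1-4\delta^2\le\chi\le1.\tag{10}$$

In particular $\chi(1+\delta)\ge1+\delta/2$. The process $\rho_r=e_r/\tau_r$ has increments $(e_{r+1}-e_r+\rho_r)/(\tau_r-1)$. It starts at $o(1)$. By (10), its drift points toward zero when $\delta/2\le|\rho_r|\le\delta$. Its increments are $O(1/\tau_r)$, and $\sum\tau_r^{-2}=O(1/m_j)$. Azuma's inequality and a union bound over starting and ending times show that it crosses this band with probability at most $2n^2e^{-\Omega(m_j)}=n^{-\omega(1)}$.

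A landing starts with an integer error of size at most $m_j$. In its first stage, a step from $|e_r|\ge q$ goes away from zero with probability at most $\exp(-\Gamma^{5/12})$. More than $q$ such steps occur with probability at most $2^{m_j}\exp(-\Gamma^{7/6})=n^{-\omega(1)}$.

Otherwise the stage ends with $|e|\le2q$. To see this, count steps from the last visit to $|e|<q$, or from the start if there is no such visit. In the second stage, every step from $e\ne0$ moves toward zero, except with total probability at most $ne^{-n}$. The final error then has size at most $1$ and is even, so it is zero.

Thus the whole path stays on course with probability $1-n^{-\omega(1)}$.

**Second moments.** Let $\mathbb E'$ denote expectation restricted to paths that are on course up to the current time. We show by induction that, during cruises,

$$\mathbb E'e_r^2\le(1+\delta)\tau_r.\tag{11}$$

At the start of a block, either $e_{t_j}=0$ or $\mathbb E'e_{t_j}^2\le2m_{j-1}=O(\ell_j/(L\mu)^2)$. So (11) holds there, and $\mathbb E'u_j^2=o(1/\ell_j)$. By (10) and the inequality $2|eu|\le\delta e^2/\tau+\tau u^2/\delta$,

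$$\mathbb E'e_{r+1}^2\le(1-2/\tau_r)\,\mathbb E'e_r^2+1+o(1)\le(1+\delta)(\tau_r-1).$$

**Entropy.** By the chain rule, the deficit is $\log2+\sum_r\mathbb E\kappa(z_r)$, where

$$\kappa(z)=z\tanh z-\log\cosh z\le\min\{z^2/2,\ z\tanh z,\ \log2\}.$$

Paths off course contribute $o(1)$. Times outside the blocks contribute $O(n^{1/4})$.

Consider the cruise of block $j$, with slope $\nu$. We have

$$\log(\ell_j/m_j)\le\min\{2\log(L\mu),\log\ell_j\}\le(2+o(1))\mu.$$

Summing (11) over the cruise therefore gives

$$\sum_r\mathbb E'(k_re_r+u_j)^2\le(2+O(\delta))\mu,\qquad\sum_r\mathbb E'|k_re_r+u_j|=O(\sqrt{\ell_j}).$$

The cross terms in $\sum_rz_r^2$ contribute $O(|\nu|\sqrt{\ell_j})\le\delta\ell_j\nu^2+O(1)$. By Cauchy–Schwarz, $\ell_j\nu^2\le(1+O(\delta))\int_{t_j}^{t_{j+1}}G'^2+o(1)$. Since $\int_{t_j}^{t_{j+1}}dt/G=1-\delta+o(1)$, the cruise costs at most

$$(1+O(\delta))\int_{t_j}^{t_{j+1}}\big(G'^2/2+\mu/G\big).$$

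In a landing, the conditional mean of $e_{r+1}^2-e_r^2$ is $1+2e_r\tanh z_r$. Use $\kappa(z)\le z\tanh z$ and telescope. The first stage costs at most

$$\tfrac12\Gamma^{-1/3}\big(m_j+\mathbb E'e_{t'_j}^2\big)+O(m_j/L)=O(\Gamma^{0.8}).$$

The second stage costs $O(q)$. Both costs are $o(\mu)$, because the block is exact.

Summing over the blocks gives deficit at most $(1+O(\delta))\Lambda$. Letting $\delta\to0$ completes the proof. ∎

## A.5 Several heads

We use hypercontractivity (O'Donnell, 2014, Chapter 9): a polynomial $p$ of degree at most $H$ on the uniform cube satisfies $\|p\|_q\le(q-1)^{H/2}\|p\|_2$ for $q\ge2$.

*Proof of Theorem 4.1, collapse.* Put $\ell=\lceil n^{2H/(2H+1)}\Gamma\rceil$ and $R=n/\sqrt\ell=o(\ell)$. Fix a prefix of length $t\ge1$ with nonnegative stack sizes and $h_t\le R$, where $t+2\ell<n$. Fix an even $r\in(t+\ell,t+2\ell]$. We claim that, when the later tokens are uniform,

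$$\mathbb P[z_r^2\ge c/\ell]\ge c\tag{12}$$

for a constant $c>0$.

**Controlling the denominators.** Fix the first $2H$ tokens of $(t,r]$ to $+1$ and the last $2H$ to $-1$. On the current subcube, each denominator has the form

$$b_j=\min b_j+\sum_i\beta_{j,i}\mathbf 1\{x_i=\sigma_{j,i}\},\qquad\beta_{j,i}\ge0.$$

Initially all heads are unmarked. While some unmarked head has $\beta_{j,i}>\max b_j/(100\Gamma)$, fix $x_i=\sigma_{j,i}$ and mark that head. This fixes at most $H$ further tokens.

Rescale each numerator and denominator so that $\max b_j=1$ on the final subcube. Marked heads have $b_j\ge1/(100\Gamma)$ everywhere on it. Unmarked heads have $\sum_i\beta_{j,i}^2\le1/(100\Gamma)$. Under any product law with means in $[-\frac12,\frac12]$, an unmarked head has $\mathbb Eb_j\ge\frac14$. By Hoeffding's inequality, it has $b_j\ge\frac18$ except with probability $n^{-3}$.

**Many continuations empty the stack.** Let $k\ge\ell-5H$ be the number of free tokens. We have $h_r=0$ exactly when they sum to a certain integer $s$, where $|s+h_t|\le H$ and $s\equiv k\pmod2$.

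Draw the free tokens independently with mean $s/k=o(1)$. Their sum is $s$ with probability at least $1/(k+1)$. Rotating such a sequence to start after a minimum of its partial sums makes all partial sums at least $\min(0,s)$, as in the classical cycle lemma. The initial $2H$ openings then keep the actual stack nonnegative.

Hence, with probability at least $1/(k(k+1))-Hn^{-3}\ge n^{-2}$, the prefix of length $r$ is balanced and all $b_j\ge1/(100\Gamma)$. Each such assignment has mass at most $2^{-k}e^{s^2/k}$. These assignments therefore have uniform density at least $e^{-q}$, where $q=3n^2/\ell^2$.

**Clearing the denominators.** The polynomial $p=z_r\prod_jb_j$ has degree at most $H$. By (4), it is $\Omega(\Gamma^{-H})$ on those assignments. Thus $\|p\|_q=\Omega(\Gamma^{-H})$, and hypercontractivity gives

$$\|p\|_2=\Omega\big((\ell/(n\Gamma))^H\big)=\Omega(\ell^{-1/2}).$$

Hypercontractivity with exponent $4$ and the Paley–Zygmund inequality give $|p|\ge\|p\|_2/2$ with constant probability. Since $|z_r|\ge|p|$ and the subcube has probability at least $2^{-5H}$, this proves (12).

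**Counting.** The sum of $\min(z_r^2,1/\ell)$ over these even times lies in $[0,1]$, and its mean is $\Omega(1)$ by (12). So the energy $\mathcal W$ of the window satisfies $\mathbb Ee^{-\mathcal W}\le1-\Omega(1)$. Iterating over consecutive windows gives, for uniform $x$,

$$\mathbb E\big[\mathbf 1\{x\in\mathcal D,\ \max_rh_r\le R\}\,e^{-\mathcal E(x)}\big]\le e^{-\Omega(n/\ell)}.$$

By the maximal Hoeffding inequality, depth exceeds $R$ with probability at most $e^{-n/(2\ell)}$. Lemma A.1 now applies with $\lambda$ a small multiple of $n/\ell$. The deficit bound follows from (2). ∎

*Proof of Proposition 4.2 and of the construction in Theorem 4.1.* Let $H$ be odd and $\alpha\in[\frac13,\frac12]$. Put $t_0=\lceil\Gamma^7\rceil$ and

$$m_r=\min(r,n-r),\quad w_r=m_r^\alpha,\quad g_r=3m_r^{1-\alpha},\quad y_r=(h_r-g_r)/w_r.$$

Use the logits

$$z_r=\begin{cases}-n\,(h_r-\lceil g_{t_0}\rceil)^H&r<t_0,\\-\Gamma^2y_r^H/w_r&t_0\le r<n-t_0,\\-n\,(2h_r-1)^H&r\ge n-t_0.\end{cases}$$

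Except with exponentially small probability, $y_{t_0}=o(1)$. In the middle phase, as long as $|y_r|\le2$, we have $z_r=o(1)$ and

$$y_{r+1}-y_r=x_{r+1}/w_r+O(w_r^{-2}).$$

When $1\le y_r\le2$, this increment has mean at most $-\Gamma^2/(2w_r^2)$ and size at most $2/w_r$. Since $e^a\le1+a+a^2$ for $|a|\le1$, the process $\exp(\Gamma^2y_r/8)$ is a supermartingale in this band. The symmetric statement holds in $[-2,-1]$. Hence $|y_r|\le2$ throughout, except with probability $O(ne^{-\Gamma^2/9})$.

On that event $0<h_r\le m_r$ in the middle phase. The last phase then completes the word, except with exponentially small probability. Using $\kappa(z)\le z^2/2$, the deficit is

$$O\Big(\Gamma^7+\Gamma^4\sum_{m\le N}m^{-2\alpha}\Big).$$

Taking $H=1$ and $\alpha=\frac12$ proves Proposition 4.2, by Lemma A.5.

For Theorem 4.1 take $\alpha=H/(2H+1)$, which gives the stated deficit. The middle logit now equals $-\Gamma^2(3h_r/g_r-3)^H$. It is at least $\Gamma^2$ when $h_r=0$ and at most $-\Gamma^2$ when $h_r=n-r$. So the failure probability from any prefix is at most $ne^{-2\Gamma^2}<N^{-\log N}$.

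It remains to realize these logits. They have the form $-\beta_rX^H$, with $X=h_r-\gamma_r$ and $\beta_r>0$. Following the partial-fraction idea of Rajaraman et al. (2026), write, for small $\eta>0$,

$$\frac{X^H}{\prod_{j=1}^H(1+\eta jX)}=c_0+\sum_{j=1}^H\frac{c_j}{1+\eta jX}.$$

Put $v=2\max_r\beta_r$. At time $r\ge2$, head $j$ gives position $1$ the unnormalized weight $\beta_r/v$. It gives each position $i\ge2$ the positive weight

$$\frac{1-\beta_r/v+\eta j(1-\gamma_r)}{r-1}+\eta jx_i.$$

These weights sum to $1+\eta jX$. Their logarithms have the form $p_{r,i}+q_rx_i$, so they are bilinear scores for additive embeddings with one-hot positions.

Give position $1$ the value $-vc_j$ and all other positions the value $0$. The residual connection supplies the term $-\beta_rc_0$, and it also sets the constant logit at $r=1$. As $\eta\to0$, the logits converge to the desired ones on all of the finitely many prefixes. The failure probabilities and the entropy converge with them, so a sufficiently small $\eta$ proves the theorem. ∎
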